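# The Undecidability of Resilience Inequalities for Digraph Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resilience $\operatorname{res}_\mu(G)$ of a directed multigraph $G$ with respect to a conjunctive query $\mu$ is the least number of arcs whose removal makes $\mu$ false. We ask when the resilience for one query is at most a fixed fraction of the resilience for another. We prove that for every rational $q$ with $1/2<q<1$ the following problem is undecidable: given connected conjunctive digraph queries $\mu$ and $\nu$, does $\operatorname{res}_\mu(G)\le q\cdot\operatorname{res}_\nu(G)$ hold for all loopless $G$? This is true under both bag and set semantics. If $\mu$ is an oriented tree, the problem is decidable for every rational $q$. As a consequence of the first result, the existence of fractional homomorphisms and pp-expressibility are undecidable for valued structures built from the duals of digraph queries.

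## 1 Introduction

The *resilience* of a database $G$ with respect to a conjunctive query $\mu$, written $\operatorname{res}_\mu(G)$, is the number of tuples one has to delete to falsify $\mu$ [9]. Bodirsky and Semanišinová [4] classified the complexity of computing it when the signature has a single binary relation symbol. Up to equivalence, the connected queries that ask for a loop, an arc, or a directed cycle of length two are tractable, and all other connected queries are NP-hard. Their proof uses a countable valued structure $\Delta_\mu$, the *valued dual* of $\mu$, whose valued constraint satisfaction problem is the resilience problem for $\mu$ [5].

In this article we compare the values of two resiliences on the same database. If $\mu$ implies $\nu$, then $\operatorname{res}_\mu\le\operatorname{res}_\nu$, and often more is true. Let $\mu$ and $\nu$ be the transitive tournaments on five and on three vertices. Delete an optimal set of arcs for $\nu$ from a loopless database, split the vertices randomly into two classes, and restore all arcs between the classes. Every copy of $\mu$ would have three vertices in one class, so there is none. Hence $\operatorname{res}_\mu\le\frac12\operatorname{res}_\nu$. Loops have to be excluded here, since a single loop has resilience $1$ for every query.

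Implication between conjunctive queries is decidable [7]. Can one also decide whether $\mu$ is easier to falsify than $\nu$ by a given factor? We show that one cannot.

**Theorem 1.** *Let $q$ be rational with $1/2<q<1$. Given connected conjunctive digraph queries $\mu$ and $\nu$, it is undecidable whether $\operatorname{res}_\mu(G)\le q\cdot\operatorname{res}_\nu(G)$ holds for all loopless databases $G$.*

The problem is decidable if $q\ge1$, and we prove that it is decidable if $\mu$ is an oriented tree. We do not settle it for fixed $q$ with $0<q\le1/2$.

We are not aware of earlier work on this question, except when $\nu$ is a single arc. In that case the best $q$ is one minus the Turán density of the digraph $\mu$, and Brown, Erdős, and Simonovits [6] gave an algorithm for such densities. The closest undecidability results in database theory compare numbers of homomorphisms. Bag containment is undecidable for unions of conjunctive queries [12] and, by two recent preprints [19, 20], for conjunctive queries. Linear inequalities between homomorphism densities are undecidable as well [10]. Our problem compares optimal values instead, and these depend only on the Boolean meaning of the queries.

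The main step of the proof is Theorem 9. It realises Turán densities of arc-coloured digraphs with any finite number of colours and forbidden patterns, under a symmetry assumption and below $1/2$, by two conjunctive queries over one relation. The difficulty is that the inequality quantifies over all databases, so the deleted arcs may belong to the very gadgets that encode the colours.

We combine this with a reduction from tiling to coloured Turán densities, which is analogous to the undecidability theorem of Li and Liu for hypergraphs [14]. In their reduction, a finite computation raises the density above a benchmark. We need the density to reach a benchmark exactly when an infinite tiling exists, and we give a direct proof.

The result also has consequences for valued constraint satisfaction. The inequality of Theorem 1 holds exactly when a certain fractional homomorphism to $\Delta_\mu$ exists. So this existence question is undecidable, and we deduce that pp-expressibility is undecidable too (Corollary 5). For comparison, primitive positive definability is decidable for relational reducts of finitely bounded homogeneous ordered Ramsey structures [3].

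## 2 Preliminaries

Sections 2.2 and 3 are needed only for Corollary 5. We write $[k]$ for $\{1,\dots,k\}$.

### 2.1 Conjunctive queries and resilience

Digraphs have *arcs* and undirected graphs have *edges*. Both are finite unless stated otherwise. A *digon* is a pair of opposite arcs between distinct vertices. An *oriented graph* is a digraph without loops and digons. To *bidirect* a graph is to replace each edge by a digon. The underlying undirected graph of a loopless digraph $H$ is denoted by $U(H)$.

We identify a conjunctive digraph query $\mu$ with its canonical database, and we assume that it has at least one arc. A digraph is *$\mu$-free* if $\mu$ has no homomorphism to it. The query $\mu$ implies $\nu$ if and only if $\nu$ has a homomorphism to $\mu$ [7].

A *database* is a digraph whose arcs carry positive integer multiplicities. It is a *set database* if all multiplicities are $1$. The *resilience* $\operatorname{res}_\mu(G)$ is the least total multiplicity of a set $S$ of arcs such that $G-S$ is $\mu$-free. The *resilience ratio* is
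$$\rho(\mu,\nu):=\inf\{q\ge0 : \operatorname{res}_\mu(G)\le q\cdot\operatorname{res}_\nu(G)\text{ for all loopless databases }G\}.$$
If it is finite, the infimum is attained. The query that asks for a loop is denoted by $\mu_\ell$.

### 2.2 Valued duals

A *valued digraph* $\Gamma$ is a countable set $C$ with a cost function $R^\Gamma\colon C^2\to\mathbb Q\cup\{\infty\}$. The *cost* of a map from a database to $\Gamma$ is the sum of the costs of the images of its arcs, counted with multiplicity. A *fractional homomorphism* from $\Gamma$ to $\Delta$ is a Borel probability distribution on maps $f$ between the domains such that
$$\mathbb E\big[R^\Delta(f(x),f(y))\big]\le R^\Gamma(x,y)\quad\text{for all }x,y.$$

A valued relation is *pp-expressible* in $\Gamma$ if it can be obtained from $R^\Gamma$, equality, and the empty relation by sums, minimisation over variables, shifting, non-negative scaling, and the operators $\operatorname{Feas}$ and $\operatorname{Opt}$. These operators return the tuples of finite and of minimum finite cost, respectively. Sets are identified with $\{0,\infty\}$-valued relations. A fractional homomorphism from $\Gamma$ to itself does not increase the expected value of any pp-expressible relation [5, Lemma 6.8].

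For every connected query $\mu$ there are countable digraphs $\mathfrak B_\mu$ and $\mathfrak C_\mu$, with domains $B_\mu$ and $C_\mu$, with the following properties [4, Section 2.4]. Both are reducts of finitely bounded homogeneous structures, and so have oligomorphic automorphism groups. A countable digraph is $\mu$-free if and only if it embeds into $\mathfrak B_\mu$, and if and only if it has a homomorphism to $\mathfrak C_\mu$.

The valued dual $\Delta_\mu$ gives cost $0$ to the arcs of $\mathfrak C_\mu$ and cost $1$ to all other pairs. Thus $\operatorname{res}_\mu(G)$ is the least cost of a map from $G$ to $\Delta_\mu$.

### 2.3 Coloured Turán densities

Fix a set $[s]$ of colours. A *pattern* is an oriented graph with at least one arc in which every arc has exactly one colour. A *template* $T$ is a finite set with a set of *coloured arcs* $(u,v,c)$, where $u\ne v$ and $c\in[s]$. A template may have several coloured arcs between two vertices. For a finite family $\mathcal P$ of patterns, $T$ is *$\mathcal P$-free* if no member of $\mathcal P$ has a colour-preserving homomorphism to $T$.

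For a probability vector $x$ on the vertices of $T$, let
$$d_c(T,x):=\sum_{(u,v,c)\in T}x_ux_v .$$
For positive weights $w_1,\dots,w_s$, let $\pi_w(\mathcal P)$ be the supremum of $\sum_c w_c\,d_c(T,x)$ over all $\mathcal P$-free $T$ and all $x$. We write $\pi(\mathcal P)$ if all weights are $1/s$. The family $\mathcal P$ is *symmetric* if the class of $\mathcal P$-free templates is closed under permutations of the colours.

## 3 Resilience ratios and fractional homomorphisms

Let $\mu$ and $\nu$ be connected queries, and let $q\in[0,1]$ be rational. Let $\Gamma_{\nu,q}$ be the valued digraph on $B_\nu$ in which the arcs of $\mathfrak B_\nu$ cost $0$, the pairs $(x,x)$ cost $1$, and all other pairs cost $q$. The next proposition is a duality argument of the kind used in [18].

**Proposition 2.** *We have $\rho(\mu,\nu)\le q$ if and only if there is a fractional homomorphism from $\Gamma_{\nu,q}$ to $\Delta_\mu$.*

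*Proof.* Let $G$ be loopless and let $S$ be an optimal set of arcs for $\nu$. An embedding of $G-S$ into $\mathfrak B_\nu$ is a map from $G$ to $\Gamma_{\nu,q}$ of cost $q\cdot\operatorname{res}_\nu(G)$. Composing it with a fractional homomorphism gives a random map to $\Delta_\mu$ whose expected cost is no larger. This proves one direction.

Now suppose that $\rho(\mu,\nu)\le q$, and write $R$ for the cost function of $\Gamma_{\nu,q}$. Let $X\subseteq B_\nu$ be finite. Non-negative integer weights $w$ on the ordered pairs of distinct elements of $X$ define a loopless database $G$ with $q\cdot\operatorname{res}_\nu(G)\le\sum w(x,y)R(x,y)$. So some $\mu$-free digraph on $X$ omits pairs of total weight at most $\sum w(x,y)R(x,y)$. By Farkas' lemma, there is a random $\mu$-free digraph $F$ on $X$ with
$$\Pr[(x,y)\text{ is not an arc of }F]\le R(x,y)\quad\text{for all }x,y\in X.$$
The $\mu$-free digraphs on $B_\nu$ form a compact space. Taking a weak limit, we obtain such a random digraph $F$ on all of $B_\nu$.

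It remains to choose a homomorphism $F\to\mathfrak C_\mu$ in a Borel way. Enumerate both domains, and give each vertex in turn the first value that extends to a homomorphism. Since $\operatorname{Aut}(\mathfrak C_\mu)$ is oligomorphic, König's lemma shows that a finite partial map extends to $F$ if it extends to every finite subset. This is a closed condition on $F$, so the choice is Borel. The resulting random map is a fractional homomorphism. ∎

Let $\Lambda_{\mu,\nu,q}$ be the disjoint union of $\Gamma_{\nu,q}$ and $\Delta_\mu$, where pairs that meet both parts cost $\infty$.

**Proposition 3.** *The set $B_\nu$ is pp-expressible in $\Lambda_{\mu,\nu,q}$ if and only if $\rho(\mu,\nu)>q$.*

*Proof.* If $\rho(\mu,\nu)\le q$, extend the fractional homomorphism of Proposition 2 by the identity on $C_\mu$. This is a fractional homomorphism from $\Lambda_{\mu,\nu,q}$ to itself that sends $B_\nu$ into $C_\mu$. So $B_\nu$ is not pp-expressible.

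Otherwise, some loopless $G$ satisfies $\operatorname{res}_\mu(G)>q\cdot\operatorname{res}_\nu(G)$. Both resiliences are additive over components, so we may take $G$ connected. A map of finite cost sends all of $G$ into one part, and by the inequality every optimal map sends it into $B_\nu$. Applying $\operatorname{Opt}$ and projecting to one variable expresses a non-empty set $A\subseteq B_\nu$. If $R$ denotes the cost function, then $\min_y\big(A(y)+\operatorname{Feas}(R)(x,y)\big)$ expresses $B_\nu$. ∎

## 4 Deciding resilience inequalities

The following theorem is the full version of Theorem 1.

**Theorem 4.** *Let $\mu$ and $\nu$ range over connected conjunctive digraph queries.*

1. *If $\mu$ implies $\nu$, then $\rho(\mu,\nu)\le1$. Otherwise $\rho(\mu,\nu)=\infty$.*
2. *If $\mu$ is an oriented tree that implies $\nu$, then $\rho(\mu,\nu)$ is an algebraic number and can be computed exactly from $\mu$ and $\nu$.*
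3. *For every rational $q$ with $1/2<q<1$, deciding whether $\rho(\mu,\nu)\le q$ is $\Pi^0_1$-complete.*

*All three statements remain true if $\rho$ is defined using set databases only.*

**Corollary 5.** *For every rational $q$ with $1/2<q<1$, the following questions about connected conjunctive digraph queries $\mu$ and $\nu$ are undecidable.*

1. *Does $\operatorname{res}_\mu\le q\cdot\operatorname{res}_\nu+(1-q)\cdot\operatorname{res}_{\mu_\ell}$ hold on all databases?*
2. *Is there a fractional homomorphism from $\Gamma_{\nu,q}$ to $\Delta_\mu$?*
3. *Is $B_\nu$ pp-expressible in $\Lambda_{\mu,\nu,q}$?*

Item 3 of the theorem is proved in two steps. Section 5 turns a set of tiles into a family $\mathcal P$ whose density reaches $1-q$ exactly if the tiles tile the plane. Section 6 turns $\mathcal P$ into queries with $\rho(\mu,\nu)=1-\pi(\mathcal P)$.

We first treat item 2, by a weighted form of the sparse incomparability argument [16]. Every finite set of oriented trees has a computable *finite dual* [17]. This is a digraph $D$ such that a digraph maps homomorphically to $D$ if and only if none of the trees maps to it. The dual of the empty set is a loop.

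Let $\mu$ be an oriented tree with finite dual $C$, and let $\nu$ be connected. Let $D$ be a finite dual of the set of those homomorphic images of $\nu$ that are oriented trees. For distributions $y,y'$ on the vertices of $C$, let $\operatorname{err}(y,y')$ be the probability that independent samples from $y$ and $y'$ do not form an arc.

**Lemma 6.** *For real $q\ge0$, the inequality $\operatorname{res}_\mu\le q\cdot\operatorname{res}_\nu$ holds on all loopless databases if and only if for all non-negative reals $(w_{ab})_{a,b\in D}$ there are distributions $(y_a)_{a\in D}$ with*
$$\sum_{a,b\in D}w_{ab}\operatorname{err}(y_a,y_b)\ \le\ q\sum_{(a,b)\text{ not an arc of }D}w_{ab}.\tag{1}$$
*If the inequality fails, then it fails on a loopless set database.*

*Proof.* Suppose that the condition holds. Let $G$ be loopless, let $S$ be optimal for $\nu$, and let $f$ be a homomorphism from $G-S$ to $D$. Let $w_{ab}$ be the total multiplicity of the arcs of $G$ that $f$ sends to $(a,b)$. Map each vertex $v$ to $C$ independently according to $y_{f(v)}$. Since $G$ has no loops, the expected multiplicity of the arcs sent to non-arcs is the left side of (1). The right side is at most $q\cdot\operatorname{res}_\nu(G)$.

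Now suppose that the condition fails for $w$. By compactness, (1) fails by a fixed positive margin for all $(y_a)$. Fix a small $\varepsilon>0$, then a large $L$, and let $N\to\infty$. On the vertex set $D\times[N]$, draw an arc from $(a,i)$ to each different vertex $(b,j)$ independently with probability $w_{ab}L/N$.

Consider a map to $C$, and let $y_a$ be its empirical distribution on $\{a\}\times[N]$. The expected number of arcs that it sends to non-arcs is $LN$ times the left side of (1), up to an error $O(L)$. There are $|C|^{|D|N}$ maps. By Chernoff's bound and the choice of $L$, with high probability all these numbers are within $\varepsilon LN$ of their expectations. The same holds for the number of arcs that the projection to $D$ sends to non-arcs.

The expected number of cycles with at most as many vertices as $\nu$ is bounded, where we ignore directions and include digons. Deleting $o(N)$ arcs therefore gives a set database $G$ in which every homomorphic image of $\nu$ is an oriented tree. The arcs of $G$ that project to arcs of $D$ then form a $\nu$-free digraph. For small $\varepsilon$ we obtain $\operatorname{res}_\mu(G)>q\cdot\operatorname{res}_\nu(G)$. ∎

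## 5 From tilings to Turán densities

A *tile set* is a finite set with a horizontal and a vertical compatibility relation. Whether a tile set tiles the plane is $\Pi^0_1$-complete [2]. By compactness, it tiles the plane if it tiles every finite square.

**Lemma 7.** *From a tile set one can compute a family $\mathcal P$ and positive integer weights $w$ such that $\pi_w(\mathcal P)\le54$, with equality if and only if the tile set tiles the plane.*

*Proof.* A *label* consists of a tile and a *kind* $(\alpha,\beta)\in\{0,1\}^2$. The intended kind of the point $(i,j)\in\mathbb N^2$ is $(\min(i,1),\min(j,1))$.

We use a *plain* colour of weight $50$, a *root* colour of weight $32$, and a set of *grid* colours. A grid colour specifies a direction, a label for the tail, and a label for the head. The two tiles must be compatible in that direction. The kinds, and a number $\omega$, are as follows.

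- A horizontal colour leads from kind $(\alpha,\beta)$ to kind $(1,\beta)$. It has $\omega=9$ if $\beta=0$, and $\omega=5$ otherwise.
- A vertical colour leads from kind $(\alpha,\beta)$ to kind $(\alpha,1)$. It has $\omega=9$ if $\alpha=0$, and $\omega=5$ otherwise.

The weight of a grid colour is $4\omega$. Call two vertices *joined* if there is an arc of any colour between them, in either direction. The family $\mathcal P$ consists of all patterns of the following shapes.

- (P1) Two grid arcs that give different labels to their common vertex.
- (P2) Two horizontal arcs, or two vertical arcs, with a common tail or a common head, whose other ends are joined.
- (P3) A horizontal arc followed by a vertical one, and a vertical arc followed by a horizontal one, where both paths have the same first vertex and their last vertices are joined.
- (P4) Two root arcs whose tails are joined.
- (P5) A root arc, together with a grid arc that gives the tail of the root arc a kind other than $(0,0)$.

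Let $T$ be $\mathcal P$-free and put $Q:=\sum_c w_c\,d_c(T,x)$. If two vertices are not joined, then $Q$ changes linearly when weight is moved between them. So one of them can be removed without decreasing $Q$, as in [15]. We may thus assume that any two distinct vertices are joined.

By (P1), each vertex receives at most one label. By (P1) and (P2), each vertex has at most one incoming and one outgoing grid arc per direction. Define the *load* $\lambda(v)$ as the sum of $\omega$ over the grid arcs leaving $v$, plus the sum of $4\omega$ over those entering $v$. The largest possible load is

- $9+9=18$ for kind $(0,0)$,
- $9+5+36=50$ for kinds $(1,0)$ and $(0,1)$,
- $5+5+20+20=50$ for kind $(1,1)$.

Since $4x_ux_v=x_u^2+4x_v^2-(x_u-2x_v)^2$, the contribution of the grid arcs to $Q$ is
$$\sum_v\lambda(v)x_v^2-\sum_{\text{grid arcs }(u,v)}\omega\,(x_u-2x_v)^2 .$$
The plain arcs contribute at most $50(1-\sum_vx_v^2)$. So $Q\le50$ if there is no root arc.

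Otherwise, by (P4), all root arcs have the same tail $r$, and they contribute at most $32x_r(1-x_r)$. Put $\delta(r):=18-\lambda(r)$, and $\delta(v):=50-\lambda(v)$ for $v\neq r$. By (P5) and the list of loads, all these numbers are non-negative. Moreover, $\delta(v)\ge5$ if $v$ lacks an outgoing grid arc in some direction. Adding the three contributions and using $50+32x_r-64x_r^2=54-(2-8x_r)^2$ gives
$$Q\ \le\ 54-(2-8x_r)^2-\sum_v\delta(v)x_v^2-\sum_{\text{grid arcs }(u,v)}\omega\,(x_u-2x_v)^2.\tag{2}$$
Hence $\pi_w(\mathcal P)\le54$.

Suppose that $\pi_w(\mathcal P)=54$. Given $n\ge1$, let $\eta:=2^{-2n-3}$ and choose $T$ and $x$ as above with $Q>54-\eta^2$. By (2), we have $|x_r-\frac14|<\eta$, and $|x_u-2x_v|<\eta$ for every grid arc $(u,v)$. By induction, a vertex $v$ reached from $r$ along $j\le2n$ grid arcs satisfies
$$x_v\ge2^{-j-2}-\eta\ge\eta.$$
By (2) again, such a vertex has both a horizontal and a vertical successor. By (P3), the two successor maps commute wherever both compositions are defined. So the labels of the vertices reached by $i<n$ horizontal and $j<n$ vertical steps form a tiling of the $n\times n$ square.

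Conversely, take a tiling of $\mathbb N^2$. Put plain arcs on all ordered pairs of distinct points, root arcs from the origin to all other points, and the appropriate grid arcs between consecutive points. This infinite template is $\mathcal P$-free. The weights $x_{(i,j)}:=2^{-i-j-2}$ sum to $1$. For these weights, (2) is an equality and all subtracted terms vanish. Restricting to large squares and renormalising gives finite templates with $Q\to54$. ∎

**Lemma 8.** *Let $p\in(0,1)$ be rational. From a tile set one can compute a symmetric family $\mathcal P$ such that $\pi(\mathcal P)\le p$, with equality if and only if the tile set tiles the plane.*

*Proof.* Start with Lemma 7, and let $W$ be the sum of the weights. Choose positive rationals $a,b$ with $(54+a)/(W+a+b)=p$, which is possible if $a$ is large. Add a colour of weight $b$, and forbid a single arc of this colour. Also add a colour of weight $a$ that occurs in no pattern.

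This raises $\pi_w$ by exactly $a$. Indeed, we can split each vertex of a template into many equal copies, and put the last colour on all ordered pairs of distinct vertices. After dividing by $W+a+b$, the weights sum to $1$ and the threshold $54$ has become $p$.

Write the weights as $n_c/s$ with integers $n_c$. Split each colour $c$ into $n_c$ shades, and replace each pattern by all its shaded versions. Call the resulting family $\mathcal P'$. A free template stays free when we replace each colour by all its shades, and also when we merge the shades. Hence $\pi(\mathcal P')$ equals the previous weighted density.

Finally, let $\mathcal P$ consist of all disjoint unions $\bigsqcup_\sigma\sigma(P_\sigma)$, where $\sigma$ ranges over the permutations of $[s]$ and each $P_\sigma$ belongs to $\mathcal P'$. A template is $\mathcal P$-free if and only if it is $\sigma(\mathcal P')$-free for some $\sigma$. So $\mathcal P$ is symmetric and $\pi(\mathcal P)=\pi(\mathcal P')$. ∎

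## 6 From Turán densities to conjunctive queries

This section proves the following.

**Theorem 9.** *Given a finite symmetric family $\mathcal P$ and a rational $p$ with $\pi(\mathcal P)\le p<1/2$, one can compute connected conjunctive digraph queries $\mu$ and $\nu$ with*
$$\rho(\mu,\nu)=1-\pi(\mathcal P).$$
*The same value is obtained if only set databases are considered.*

The idea is to delete an optimal set of arcs for $\nu$, and then to restore each arc with probability close to $\pi(\mathcal P)$ or higher. We restore at most one arc between any two vertices. So a bidirected gadget in the result was already present, in some orientation, before we restored anything. The query $\nu$ excludes all inconsistent configurations of such gadgets, in all orientations. To do this with a single conjunctive query, we use the familiar device of simulating a disjunction by supplying dummy witnesses for all conjuncts but one. A Ramsey argument ensures that the dummy witnesses use no restored arcs.

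### 6.1 A rigid graph

Rigid graphs connected by triangles are a standard tool [11, Chapter 4]. We need the following version.

**Lemma 10.** *For all $m\ge4$ and $r\ge1$ one can construct a connected graph $J$ with $r$ distinguished vertices, called terminals, such that*

1. *$J$ contains an $m$-clique, and distinct terminals are at distance at least $3$;*
2. *any two edges of $J$ are linked by a sequence of triangles in which consecutive triangles share an edge;*
3. *the identity is the only endomorphism of $J$.*

*Proof.* Let $N:=m(2r+2)$. The vertices are $0,\dots,N$. The edges are the pairs $\{i,j\}$ with $0<|i-j|<m$, together with $\{0,N\}$ and $\{0,N-1\}$. The terminals are $2m,4m,\dots,2rm$. Items 1 and 2 are immediate, since the two additional edges avoid the terminals and lie in the triangle $\{0,N-1,N\}$.

A proper $m$-colouring of $J$ would have period $m$, and would give $0$ and $N$ the same colour. So none exists. If any vertex is deleted, the remaining $N$ vertices can be coloured properly with period $m$ in their cyclic order. Hence every endomorphism is surjective, and thus an automorphism.

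Each additional edge lies in only one triangle, so the $m$-cliques are the intervals of $m$ vertices. Two of these share $m-1$ vertices exactly if they are consecutive, and each vertex is determined by the intervals containing it. So an automorphism is the identity or the reflection $i\mapsto N-i$. The reflection sends the edge $\{0,N-1\}$ to a non-edge. ∎

### 6.2 The queries

Let $Z$ be the vertex set of the disjoint union of all patterns in $\mathcal P$. We call the coloured arcs of this union *ports*. Take $J$ from Lemma 10 with $m>|Z|$ and with $|Z|+10$ terminals. Name the terminals as follows: the elements of $Z$, two vertices $o$ and $\ell$, and four ordered pairs *in*, *out*, *side*, and *foot*. The ports are now ordered pairs of terminals, and they are not edges of $J$.

A *block* is a copy of $J$ together with its labelling by the vertices of $J$. In the constructions below, different pieces are disjoint except for the stated identifications.

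**Obstacles.** Take a *core block* and a *link block*, and identify $o$ of the former with $\ell$ of the latter. An *obstacle* is an undirected graph obtained from this in one of two ways.

- (O1) Choose one port from each pattern, and add the chosen ports as edges to the core block.
- (O2) Take a further block, and identify the ends of one of its ports with the ends of a port of the core block, so that the two ports have opposite directions or different colours.

Let $N_1,\dots,N_t$ be all orientations of all obstacles. Note that $t\ge2$.

**The query $\nu$.** Take bidirected blocks $S_1,\dots,S_t$, and identify *out* of $S_j$ with *in* of $S_{j+1}$ for each $j<t$. We call this the *spine*. For each $j$, attach $N_j$ by identifying *foot* of its link block with *side* of $S_j$. The result is $\nu$.

**The query $\mu$.** Let $\nu_j$ be constructed like $\nu$, but without attaching $N_j$. Take the disjoint union of $\nu_1,\dots,\nu_t$. For all $j$, identify *side* of the block $S_j$ of $\nu_j$ with one common ordered pair $\beta$. Replace every arc by a digon, and call the result $B$.

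Choose $k$ with $(1-1/k)/2\ge p$. By a theorem of Erdős and Hajnal [8], there is a $|V(B)|$-uniform hypergraph without cycles of length two or three in which every $k$-colouring of the vertices has a monochromatic hyperedge. We find one without isolated vertices by exhaustive search. Place a copy of $B$ on each hyperedge, and call the resulting digraph $D$. Two copies of $B$ share at most one vertex, and every triangle of $U(D)$ lies in one copy.

The query $\mu$ consists of

- a bidirected core block, to which every port is added as a single arc;
- the digraph $D$;
- for each copy of $B$ in $D$, a bidirected link block whose *foot* is the pair $\beta$ of that copy and whose terminal $\ell$ is the terminal $o$ of the core block.

Both $\mu$ and $\nu$ are connected and loopless.

### 6.3 The upper bound

**Lemma 11.** $\rho(\mu,\nu)\le1-\pi(\mathcal P)$.

*Proof.* Let $G$ be a loopless database, let $S$ be an optimal set of arcs for $\nu$, and put $H:=G-S$. Say that a triple $(u,v,c)$ is a *mark* on $\{u,v\}$ if some homomorphism $J\to U(H)$ sends a port of colour $c$ to $(u,v)$. Call a pair of distinct vertices *open* if it is not an edge of $U(H)$ and carries exactly one mark.

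Fix a $\mathcal P$-free template $T_0$ with a probability vector $x$, and let $p':=\frac1s\sum_c d_c(T_0,x)$. Then $p'\le p$. Make the following independent random choices.

- Obtain $T$ from $T_0$ by a uniformly random permutation of the colours. Since $\mathcal P$ is symmetric, $T$ is $\mathcal P$-free.
- For each vertex $v$ of $G$, choose a vertex $\varphi(v)$ of $T$ according to $x$.
- For each vertex $v$ of $G$, choose $\chi(v)\in[k]$ uniformly.

Obtain $H'$ from $H$ by adding arcs as follows. On an open pair with mark $(u,v,c)$, add $(u,v)$ if $(\varphi(u),\varphi(v),c)\in T$, and add $(v,u)$ otherwise. On every other pair, add $(u,v)$ if $\chi(u)<\chi(v)$.

The three probabilities involved are $p'$, $1-p'$, and $(1-1/k)/2$. So each arc of $S$ lies in $H'$ with probability at least $p'$.

**Claim.** *$H'$ is $\mu$-free.*

We added at most one arc on each pair. Hence every digon of $H'$ lies on an edge of $U(H)$, and in particular not on an open pair. If its two ends have the same value of $\chi$, then nothing was added there, and it is a digon of $H$.

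Suppose that $g\colon\mu\to H'$ is a homomorphism. The colouring $\chi\circ g$ is constant on some copy of $B$ in $D$. As $B$ is bidirected, $g$ maps this copy homomorphically to $H$. Let $g_0$ be the restriction of $g$ to the core block of $\mu$ and the link block attached to this copy. Then $g_0$ is a homomorphism to $U(H)$.

The map $g_0$ does not extend to a homomorphism from an obstacle to $U(H)$. Otherwise, orienting the obstacle according to $H$ would give a homomorphism $N_j\to H$, for some $j$, that sends the *foot* of the link block to $g(\beta)$. Together with the restriction of $g$ to $\nu_j\subseteq B$, this would be a homomorphism $\nu\to H$.

Since $g_0$ extends to no obstacle of type (O1), there is a pattern $P$ none of whose ports in the core block is sent to an edge of $U(H)$. Let a port of $P$ have colour $c$ and image $(u,v)$. This image is an arc of $H'$, so $u\ne v$. The triple $(u,v,c)$ is a mark, and since $g_0$ extends to no obstacle of type (O2), it is the only mark on $\{u,v\}$. So the pair is open, and therefore $(\varphi(u),\varphi(v),c)\in T$. Thus $\varphi\circ g$ maps $P$ homomorphically to $T$. This contradiction proves the claim.

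Delete from $G$ all arcs that are not in $H'$. Taking expectations gives $\operatorname{res}_\mu(G)\le(1-p')\operatorname{res}_\nu(G)$. The lemma follows, since $p'$ can be arbitrarily close to $\pi(\mathcal P)$. ∎

### 6.4 The lower bound

We use the regularity lemma in its standard form for several digraphs (see [13] for many colours and [1] for digraphs). For all $s$ and $\delta>0$ there is an $M$ with the following property. Any $s$ digraphs on a common set of at least $M$ vertices admit an equipartition into between $1/\delta$ and $M$ parts in which all but a $\delta$-fraction of the ordered pairs of distinct parts are $\delta$-regular in each digraph.

**Lemma 12.** *For every $\varepsilon>0$ there is a tournament $K$ on some number $n\ge2$ of vertices, with one colour on each arc, such that every set of more than $(\pi(\mathcal P)+\varepsilon)\binom n2$ arcs of $K$ contains an injective copy of a pattern from $\mathcal P$.*

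*Proof.* Choose $\gamma$ small in terms of $\varepsilon$ and $s$, then $\delta<\gamma$ small in terms of $\gamma$ and $\mathcal P$, then $M$ as above, and finally $n$ large. Choose the direction and colour of each arc independently and uniformly. By Hoeffding's inequality and a union bound, some outcome $K$ has the following property. For all disjoint vertex sets $X,Y$ and every colour, at most $|X||Y|/(2s)+\gamma n^2/M^2$ arcs of that colour lead from $X$ to $Y$.

Let $F$ be a set of arcs of $K$ that contains no injective copy of a pattern. Apply the regularity lemma to its $s$ colour classes, obtaining parts $V_i$. Define a template $T$ on the parts, with weights $x_i:=|V_i|/n$. For $i\neq j$, include $(i,j,c)$ if the arcs of $F$ of colour $c$ from $V_i$ to $V_j$ form a $\delta$-regular pair of density at least $\gamma$.

A pattern has at most one arc between any two vertices. So by the embedding lemma [13], a homomorphism from a pattern to $T$ would give an injective copy in $F$. Hence $T$ is $\mathcal P$-free. Only $O(s\gamma)n^2$ arcs of $F$ do not correspond to arcs of $T$. Therefore
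$$|F|\ \le\ \frac{n^2}{2s}\sum_c d_c(T,x)+O(s\gamma)n^2\ \le\ (\pi(\mathcal P)+\varepsilon)\binom n2 .\qquad∎$$

**Lemma 13.** *For every $\varepsilon>0$ there are $n\ge2$ and a loopless set database $G$ with*
$$\operatorname{res}_\mu(G)\ge(1-\pi(\mathcal P)-\varepsilon)\binom n2\qquad\text{and}\qquad\operatorname{res}_\nu(G)\le\binom n2 .$$

*Proof.* Take $K$ from Lemma 12. For every pattern $P\in\mathcal P$ and every injective copy of $P$ in $K$, attach $n^2$ new copies of $\mu$. In each of them, identify the vertices and ports of $P$ in the core block with the given copy in $K$. Forget the colours, give all arcs multiplicity $1$, and call the result $G$.

Suppose that deleting fewer than $n^2$ arcs makes $G$ $\mu$-free. Then every copy of a pattern in $K$ loses an arc, since otherwise one of the attached copies of $\mu$ survives. Lemma 12 now gives the bound on $\operatorname{res}_\mu(G)$.

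Let $H$ be obtained from $G$ by deleting the arcs of $K$. It remains to show that $H$ is $\nu$-free. The graph $U(H)$ is an edge-disjoint union of blocks and of *extra edges*. The extra edges are the remaining ports of the copies of $\mu$, and the edges added by (O1) inside the copies of $B$.

**Claim 1.** *Every homomorphism $J\to U(H)$ is the labelling of a block.*

We first show that a triangle containing an edge of a block lies entirely in that block. Consider a block whose non-terminal vertices are incident only with edges of this block. Each of its edges has a non-terminal end $v$. In a triangle through such an edge, both edges at $v$ belong to the block. The other two vertices are then at distance at most $2$ in the block, so one of them is a non-terminal. Hence the third edge belongs to the block too.

This argument applies to all blocks outside the copies of $D$. A triangle that has an edge in a copy of $D$ therefore lies in that copy of $D$, and hence in one copy of $B$. Inside $B$, the same argument applies to every block.

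By Lemma 10(2), a homomorphism from $J$ thus sends all edges into one block, or sends all edges to extra edges. The latter is impossible, since a clique of extra edges has at most $|Z|<m$ vertices. Lemma 10(3) now proves the claim.

**Claim 2.** *$H$ is $\nu$-free.*

Suppose that $h\colon\nu\to H$ is a homomorphism. By Claim 1, it maps each block of $\nu$ onto a block of $H$, preserving the labelling.

Suppose that *out* of one block of $H$ equals *in* of another. Both blocks lie in a copy of $D$, because elsewhere these terminals belong to a single block. They share two vertices, so they lie in the same copy of $B$, where they are consecutive blocks of a spine. Since $t\ge2$ and all spines have $t$ blocks, $h$ maps the spine of $\nu$, in order, onto the spine of some $\nu_j$ in some copy of $B$.

Now consider $N_j\subseteq\nu$. Its link block is mapped to a block whose *foot* is the pair $\beta$ of that copy of $B$. The only such block is the link block attached to this copy in the surrounding copy of $\mu$. The terminal $\ell$ of that link block is the terminal $o$ of exactly one block, namely the core block $X$ of this copy of $\mu$. So the core block of $N_j$ is mapped to $X$. Let $P$ be the pattern along which $X$ is attached to $K$.

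If $N_j$ has type (O1), then some port of $P$ in $X$ is an edge of $U(H)$. But $H$ has no arcs between vertices of $K$.

If $N_j$ has type (O2), then a port of $X$ and a port of some block $X'$ have the same ends, but opposite directions or different colours. Patterns are oriented graphs with one colour per arc, so $X'\ne X$. Both ends therefore lie in $K$, and $X'$ is the core block of another copy of $\mu$. Then both ports have the direction and colour of the unique arc of $K$ between these ends. This contradiction proves the claim and the lemma. ∎

*Proof of Theorem 9.* The construction in Section 6.2 is effective. Lemma 11 gives the upper bound on all loopless databases, and Lemma 13 gives the matching lower bound on loopless set databases. ∎

## 7 Proof of Theorem 4

*Proof of Theorem 4.* If $\mu$ implies $\nu$, then every $\nu$-free digraph is $\mu$-free, so $\rho(\mu,\nu)\le1$. Otherwise, $\mu$ itself is a $\nu$-free set database, and in particular loopless. It has resilience $0$ for $\nu$ and positive resilience for $\mu$. This proves item 1.

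The condition in Lemma 6 is a first-order formula over the ordered field of real numbers, with free variable $q$, and it can be computed from $\mu$ and $\nu$. It defines the interval $[\rho(\mu,\nu),\infty)$ under both semantics. Tarski's quantifier elimination computes the endpoint as an algebraic number. This proves item 2.

For item 3, a counterexample to the inequality is a finite database on which both resiliences can be computed. So the problem is in $\Pi^0_1$. Given a tile set, apply Lemma 8 and then Theorem 9, both with $p:=1-q\in(0,1/2)$. Under either semantics, the resulting queries satisfy
$$\rho(\mu,\nu)=1-\pi(\mathcal P)\ge q,$$
with equality if and only if the tile set tiles the plane. So the problem is $\Pi^0_1$-hard. ∎

*Proof of Corollary 5.* Falsifying any query requires deleting all loops. So the loops of a database contribute their total multiplicity to each side of the inequality in item 1, and that inequality is equivalent to $\rho(\mu,\nu)\le q$. By Propositions 2 and 3, item 2 is equivalent to the same statement and item 3 to its negation. Theorem 4(3) completes the proof. ∎
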